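\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathbb{V}\mathrm{ar}}
\newcommand{\BL}{\mathrm{BL}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
{\Large\textbf{Short Proofs for Unbiased Inference in Partially Observed L\'evy-Process Models}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give short proofs of the two theorems of Ruzayqat and Jasra on Bayesian inference for partially observed L\'evy-driven equations: the variance bound for their estimator of level differences, and the consistency of their posterior estimator. After the potentials are divided out, the coupled particle filter is a weighted sample from the \emph{prior} law of two Euler paths, and every weight is $\mathcal{O}(1/N)$. One martingale computation then bounds its variance by a multiple of the strong error divided by $N$. No regularity of the transition kernels is used, and the rate improves from $\Delta_l^{2\wedge\beta}/N$ to $\Delta_l^{\beta}/N$.
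\end{abstract}

\section{Introduction}

Stochastic differential equations (SDEs) driven by L\'evy processes are a common description of quantities that move by jumps, such as asset prices. When the solution is observed with noise at discrete times, one obtains a hidden Markov model whose transitions can usually be simulated only after a time-discretization. Posterior expectations then carry a discretization bias.

Ruzayqat and Jasra \cite{RJ} remove this bias by adapting the method of \cite{CFJLV21}. A particle marginal Metropolis--Hastings (PMMH) chain \cite{ADH10} is run at a coarse level, and its output is corrected by a coupled particle filter (PF) \cite{JKLZ18} run at a random level \cite{RG15}. Two theorems support the method. Theorem~4.1 of \cite{RJ} says that the correction with step size $\Delta_l$ and $N$ particles has variance $\mathcal{O}(\Delta_l^{2\wedge\beta}/N)$, where $\beta$ is the strong error rate. Theorem~6.1 of \cite{RJ} says that the corrected estimator converges almost surely to the exact posterior expectation. The first is obtained by appeal to the analysis for Brownian diffusions in \cite[Section~3 and Appendix~A]{CFJLV21}, which is the only earlier proof that we know. That route calls for Lipschitz regularity of the Euler kernels and a weak comparison of the kernels at consecutive levels. The second is deduced from the theory of weighted Markov chain estimators in \cite{VHF20}.

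Here both theorems are proved from textbook facts alone. The point is that the two filters never have to be compared. Give each particle its usual weight divided by the product of the potentials along its own path. The weighted particles then estimate the law of the unconditioned pair of Euler paths, and the level difference is the expectation of a single small function under that law. The variance bound follows much as it would for independent samples, and consistency needs only first moments. The conclusions are slightly stronger than in \cite{RJ}. The exponent $2\wedge\beta$ becomes $\beta$, the hypothesis on the kernels and the restriction $\beta\le3$ disappear, and no integrability hypothesis is needed when $\beta>0$.

The individual tools are known, and what we contribute is their arrangement. Martingale decompositions of unnormalized particle measures are classical; see \cite{P04} and \cite[Section~2.4]{S12}. Weights of the form used here appear in the martingale representation of Chan and Lai \cite{CL13}. A level difference is treated as one test function, with the coupled potential canceled, in \cite[Appendix~A]{JKLZ18}, in the setting of Markov chain averages. The closest variance estimate that we know is in \cite{LWYJ22}, where the error of a multi-index sequential Monte Carlo sampler is controlled by the second moment of the test function. Our Euler estimate is an easy fixed-time version of \cite[Theorem~2]{DH11}. In the consistency proof, attaching the corrections to the chain follows \cite{VHF20}, and restarting at the first acceptance is a standard device \cite{T94,AG11}.

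Section~\ref{sec:model} fixes the model and Section~\ref{sec:euler} treats its discretization. The variance bound is proved in Section~\ref{sec:pf}. The full algorithm is recalled in Section~\ref{sec:method}, and its consistency is proved in Section~\ref{sec:cons}.

\section{The Partially Observed Model}\label{sec:model}

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $y_{1:n}=(y_1,\dots,y_n)$, and $\BL(\mathsf{X})$ for the bounded Lipschitz functions from $\mathsf{X}$ to $\R$. The number of observations $n$ is fixed. The letter $C$ denotes finite constants that may depend on $n$, the model and the test function, but not on the parameter $\theta$, the level $l$ or the number of particles. All functions are jointly measurable in their arguments, including $\theta$.

\subsection{Model}

Let $X_t=tb+\Sigma^{1/2}W_t+L_t$ be a L\'evy process in $\R^r$. Here $W$ is a Brownian motion and $L$ is an independent martingale, the compensated sum of jumps with L\'evy measure $\nu$. For $\theta\in\Theta\subseteq\R^{d_\theta}$, the hidden process solves
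\[
dY_t=f_\theta(Y_{t^-})\,dX_t,\qquad Y_0=y_0\in\R^d .
\]
The observation at time $k\in\{1,\dots,n\}$ has likelihood $G_k^{(\theta)}(Y_k)$. The following conditions are in force throughout. They are contained in Assumptions~2.1 and~4.1(i)--(ii) of \cite{RJ}.

\begin{ass}\label{ass:main}
\leavevmode
\begin{enumerate}[(i)]
\item $f_\theta:\R^d\to\R^{d\times r}$ is bounded and Lipschitz, uniformly in $\theta$, and $\int|x|^2\nu(dx)<\infty$.
\item Each $G_k^{(\theta)}$ is Lipschitz, uniformly in $\theta$, and $c^{-1}\le G_k^{(\theta)}\le c$ for a constant $c>1$.
\end{enumerate}
\end{ass}

For $\varphi\in\BL(\R^{nd})$, define
\begin{equation}\label{eq:Phi}
\Phi(y_{1:n}):=\varphi(y_{1:n})\prod_{k=1}^nG_k^{(\theta)}(y_k),
\qquad
\gamma_n^{(\theta)}(\varphi):=\E[\Phi(Y_{1:n})].
\end{equation}
As a product of bounded Lipschitz functions, $\Phi$ is bounded and Lipschitz, uniformly in $\theta$. Given a prior probability density $\overline\Pi$, the posterior is
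$\Pi(d\theta,dy_{1:n})\propto\overline\Pi(\theta)\,d\theta\,\gamma_n^{(\theta)}(dy_{1:n})$.

\section{The Euler Approximation}\label{sec:euler}

We recall the scheme of \cite{DH11}, which is the one adopted in \cite{RJ}. For $l\ge0$ let $\Delta_l=2^{-l}$. As in \cite{RJ}, we assume that thresholds $\delta_l>0$ can be chosen with $\nu(|x|\ge\delta_l)=\Delta_l^{-1}$. Put $F_0^l=\int_{|x|\ge\delta_l}x\,\nu(dx)$ and $\sigma_l^2=\int_{|x|<\delta_l}|x|^2\nu(dx)$. Removing the compensated small jumps from $X$ leaves
\[
X_t^l=t(b-F_0^l)+\Sigma^{1/2}W_t+\sum_{s\le t}(L_s-L_{s^-})\,\mathbb{I}\{|L_s-L_{s^-}|\ge\delta_l\}.
\]
The grid starts at $0$. The successor of a grid point $T$ is the earliest of $T+\Delta_l$, the next integer and the next jump time of $X^l$. With $\tau(s)$ the last grid point strictly before $s$, the Euler scheme, interpolated between grid points, is
\[
Y_t^l=y_0+\int_0^tf_\theta(Y^l_{\tau(s)})\,dX_s^l .
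\]
Set $\gamma_n^{(\theta,l)}(\varphi):=\E[\Phi(Y_{1:n}^l)]$. The levels are coupled by using the same $W$ and $L$ for all of them. The grids restart at the integers, so $(Y_k^l,Y_k^{l-1})_{k=0}^n$ is a Markov chain. Its transition is the coupled kernel of \cite{RJ}.

By the \emph{strong error rate} we mean an exponent $\beta\ge0$ such that
\begin{equation}\label{eq:beta}
\rho_l:=\sigma_l^2+\tr(\Sigma)\Delta_l+|b-F_0^l|^2\Delta_l^2\le C\Delta_l^\beta .
\end{equation}
In \cite{RJ}, $\beta$ is read off from $\rho_l$ if $\Sigma=0$, and from $\sigma_l^2+\Delta_l|\log\Delta_l|$ otherwise. That exponent satisfies \eqref{eq:beta}, since Cauchy--Schwarz gives $|F_0^l|^2\le C\Delta_l^{-1}$ and hence $\rho_l\le\sigma_l^2+C\Delta_l$. Also $\delta_l\to0$, because $\nu$ is finite away from the origin, so $\rho_l\to0$ in all cases.

\begin{lem}\label{lem:euler}
For all $\theta\in\Theta$, $l\ge0$ and $t\le n$, we have $\E|Y_t-Y_t^l|^2\le C\rho_l$. Consequently, for $l\ge1$,
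\begin{equation}\label{eq:path}
\E|Y_{1:n}^l-Y_{1:n}^{l-1}|^2\le C\Delta_l^\beta .
\end{equation}
\end{lem}

\begin{proof}
Write
\[
Y_t-Y_t^l=\int_0^tf_\theta(Y_{s^-})\,d(X-X^l)_s+\int_0^t\big[f_\theta(Y_{s^-})-f_\theta(Y^l_{\tau(s)})\big]\,dX_s^l .
\]
The process $X-X^l$ is a L\'evy martingale with second moment $t\sigma_l^2$, and $X_t^l-tb$ is one with second moment at most $Ct$. By the It\^o isometry, and Cauchy--Schwarz for the drift, $e(t):=\E|Y_t-Y_t^l|^2$ is bounded on $[0,n]$ and
\[
e(t)\le C\sigma_l^2+C\int_0^t\Big(e(s)+\E|Y^l_{s^-}-Y^l_{\tau(s)}|^2\Big)ds .
\]
Since $X^l$ does not jump in $(\tau(s),s)$,
\[
Y^l_{s^-}-Y^l_{\tau(s)}=f_\theta(Y^l_{\tau(s)})\big[(s-\tau(s))(b-F_0^l)+\Sigma^{1/2}(W_s-W_{\tau(s)})\big].
\]
This has second moment at most $C\rho_l$, because $f_\theta$ is bounded, $s-\tau(s)\le\Delta_l$, and $\tau(s)$ is independent of $W$. Gronwall's inequality gives $e(t)\le C\rho_l$. For \eqref{eq:path}, compare both levels with $Y$ at times $1,\dots,n$.
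\end{proof}

\begin{rem}
Later sections use $\beta$ only through \eqref{eq:path}. One may therefore also take for $\beta$ any exponent in the unit-time bound quoted in \cite{RJ}, namely $\E|Y_1^l-Y_1^{l-1}|^2\le C\Delta_l^\beta$ uniformly over $\theta$ and the common starting point. To see this, let $Y^l,\widetilde Y^l$ be two copies of the scheme with the same noise, started at $y,\tilde y$. By Doob's inequality and the It\^o isometry, $m(t)=\E\sup_{s\le t}|Y_s^l-\widetilde Y_s^l|^2$ satisfies $m(t)\le2|y-\tilde y|^2+C\int_0^tm(s)\,ds$. Thus $m(1)\le C|y-\tilde y|^2$. Inserting the level-$l$ scheme restarted from $Y_{k-1}^{l-1}$ at time $k-1$ now gives
\[
\E|Y_k^l-Y_k^{l-1}|^2\le C\,\E|Y_{k-1}^l-Y_{k-1}^{l-1}|^2+C\Delta_l^\beta,
\]
and \eqref{eq:path} follows by iteration.
\end{rem}

\section{Particle Filters and Level Differences}\label{sec:pf}

\subsection{Particle Filter}

Let $(\chi_k)_{k=0}^n$ be any Markov chain with a fixed starting point, and let $g_1,\dots,g_n$ be potentials with values in $[c^{-1},c]$. For a path $x$ defined at least up to time $k$, write $g_k(x)=g_k(x_k)$ and $g_{1:k}(x)=\prod_{p=1}^kg_p(x_p)$, with $g_{1:0}=1$. Algorithms~3 and~6 of \cite{RJ} are both instances of the following procedure.

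\begin{algo}[PF with multinomial resampling]\label{alg:pf}
\leavevmode
\begin{enumerate}
\item \textbf{Initialize:} Set $Z_0=1$, and $\xi_0^i=(\chi_0)$, $w_0^i=1/N$ for $i=1,\dots,N$.
\item For $k=1,\dots,n$: independently for each $i$, choose a parent $j$ with probability $w_{k-1}^j$, and extend the path $\xi_{k-1}^j$ by one step of the chain to obtain $\xi_k^i$. Then set
\[
w_k^i=\frac{g_k(\xi_k^i)}{\sum_jg_k(\xi_k^j)},\qquad Z_k=\frac{Z_{k-1}}{N}\sum_jg_k(\xi_k^j).
\]
\item Independently for each $i$, choose a parent $j$ with probability $w_n^j$ and set $\xi_{n+1}^i=\xi_n^j$.
\item \textbf{Output:} The paths $\xi_{n+1}^i$ and the weights $V^i=Z_nw_n^i=Z_{n-1}g_n(\xi_n^i)/N$.
\end{enumerate}
\end{algo}

The next lemma is all that we need to know about particles.

\begin{lem}\label{lem:pf}
For a bounded function $h$ of the path, let
\[
A(h):=\sum_{i=1}^NV^i\,\frac{h(\xi_{n+1}^i)}{g_{1:n}(\xi_{n+1}^i)} .
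\]
Then, for every $N\ge1$,
\[
\E[A(h)]=\E[h(\chi_{0:n})],\qquad
\Var[A(h)]\le\frac{(n+1)c^{2n}}{N}\,\E[h(\chi_{0:n})^2].
\]
\end{lem}

\begin{proof}
Introduce the weights
\[
\omega_0^i=\frac1N,\qquad
\omega_k^i=\frac{Z_{k-1}}{N\,g_{1:k-1}(\xi_k^i)}\quad(1\le k\le n),\qquad
\omega_{n+1}^i=\frac{V^i}{g_{1:n}(\xi_{n+1}^i)} .
\]
All of them lie in $(0,c^{2n}/N]$. For a bounded function $u$ of the path up to time $k\wedge n$, put $A_k(u)=\sum_i\omega_k^iu(\xi_k^i)$. Thus $A=A_{n+1}$.

By the definitions of $Z_k$ and $w_k^j$, we have $\omega_k^j=Z_kw_k^j/g_{1:k}(\xi_k^j)$ for $0\le k\le n$. So if particle $i$ of generation $k+1$ has parent $j$, then
\begin{equation}\label{eq:child}
\omega_{k+1}^i=a_k^i\,\frac{\omega_k^j}{w_k^j},
\qquad\text{where } a_k^i=\frac1N \text{ for } k<n,\quad a_n^i=w_n^i .
\end{equation}
Let $\mathcal F_k$ be the history of the algorithm up to generation $k$. For $k<n$ let $M_k$ be the kernel that extends a path from time $k$ to time $k+1$, and let $M_n$ be the identity. The probability $w_k^j$ of choosing parent $j$ cancels the denominator in \eqref{eq:child}, and $\sum_ia_k^i=1$. Hence
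\begin{equation}\label{eq:step}
\E[A_{k+1}(u)\mid\mathcal F_k]=A_k(M_ku).
\end{equation}
Iterating gives $\E[A_k(u)]=\E[u(\chi_{0:k\wedge n})]$ for every $k$, which includes the first claim.

Now take $h_k(\chi_{0:k\wedge n})=\E[h(\chi_{0:n})\mid\chi_{0:k\wedge n}]$, that is, $h_{n+1}=h$ and $h_k=M_kh_{k+1}$. By \eqref{eq:step}, $A_k(h_k)$ is a martingale that starts at a constant and ends at $A(h)$. By \eqref{eq:child}, the $N$ terms of $A_k(h_k)$ are independent given $\mathcal F_{k-1}$. Therefore
\begin{align*}
\Var[A(h)]
&=\sum_{k=1}^{n+1}\E\big[\Var[A_k(h_k)\mid\mathcal F_{k-1}]\big]
\le\sum_{k=1}^{n+1}\E\sum_{i=1}^N(\omega_k^i)^2\,h_k(\xi_k^i)^2\\
&\le\frac{c^{2n}}{N}\sum_{k=1}^{n+1}\E[A_k(h_k^2)]
=\frac{c^{2n}}{N}\sum_{k=1}^{n+1}\E[h_k(\chi_{0:k\wedge n})^2].
\end{align*}
By Jensen's inequality, each term of the last sum is at most $\E[h(\chi_{0:n})^2]$.
\end{proof}

\subsection{Coupled PF and the Variance Bound}

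Fix $\theta$ and $l\ge1$. The coupled PF is Algorithm~\ref{alg:pf} with $N_l$ particles and
\[
\chi_k=(Y_k^l,Y_k^{l-1}),\qquad g_k(y,y')=\tfrac12\big(G_k^{(\theta)}(y)+G_k^{(\theta)}(y')\big).
\]
Let $y^{l,i}$ and $y^{l-1,i}$ be the two components of the output path $\xi_{n+1}^i$. The level-difference estimator of \cite[Algorithm~7]{RJ}, with its $2N_l$ terms grouped in pairs, is
\begin{equation}\label{eq:D}
D_l^{(\theta)}(\varphi):=\sum_{i=1}^{N_l}V^i\left[
\varphi(y_{1:n}^{l,i})\prod_{k=1}^n\frac{G_k^{(\theta)}(y_k^{l,i})}{g_k(\xi_{n+1}^i)}
-\varphi(y_{1:n}^{l-1,i})\prod_{k=1}^n\frac{G_k^{(\theta)}(y_k^{l-1,i})}{g_k(\xi_{n+1}^i)}\right].
\end{equation}

\begin{theorem}[Variance bound]\label{thm:var}
Let Assumption~\ref{ass:main} hold and let $\varphi\in\BL(\R^{nd})$. There is a $C<\infty$ such that, for all $\theta\in\Theta$, $l\ge1$ and $N_l\ge1$,
\[
\E\left[\Big(D_l^{(\theta)}(\varphi)-\big\{\gamma_n^{(\theta,l)}(\varphi)-\gamma_n^{(\theta,l-1)}(\varphi)\big\}\Big)^2\right]
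\le C\,\frac{\Delta_l^\beta}{N_l}\le C\,\frac{\Delta_l^{2\wedge\beta}}{N_l}.
\]
Moreover, $D_l^{(\theta)}(\varphi)$ is unbiased for the difference in braces, and $\E|D_l^{(\theta)}(\varphi)|\le C\Delta_l^{\beta/2}$.
\end{theorem}

\begin{proof}
By \eqref{eq:Phi} and \eqref{eq:D}, $D_l^{(\theta)}(\varphi)=A(h)$ for $h(y,y')=\Phi(y_{1:n})-\Phi(y'_{1:n})$. The mean of $h(\chi_{0:n})$ is $\gamma_n^{(\theta,l)}(\varphi)-\gamma_n^{(\theta,l-1)}(\varphi)$. Its second moment is at most $C\Delta_l^\beta$ by \eqref{eq:path}, since $\Phi$ is Lipschitz. Lemma~\ref{lem:pf} gives unbiasedness and the variance bound. Finally, the weights in $A$ are positive, so $\E|A(h)|\le\E[A(|h|)]=\E|h(\chi_{0:n})|\le C\Delta_l^{\beta/2}$.
\end{proof}

\begin{rem}
\leavevmode
\begin{enumerate}[(i)]
\item Theorem~\ref{thm:var} contains \cite[Theorem~4.1]{RJ}, and it does not use the Lipschitz condition on the kernels in \cite[Assumption~4.1(iii)]{RJ}. For the driving L\'evy process of \cite[Section~7]{RJ}, where $\beta=3$, the bound is $C\Delta_l^3/N_l$ in place of $C\Delta_l^2/N_l$.
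\item In \cite{CFJLV21} the last resampling step is omitted. The estimator is then $A_n(h)$, the previous value of the same martingale, and the same bounds hold.
\end{enumerate}
\end{rem}

\section{The Overall Method}\label{sec:method}

Fix a coarse level $l_{\min}$, probabilities $p_l>0$ for $l>l_{\min}$ that sum to one, particle numbers $N$ and $(N_l)_{l>l_{\min}}$, a proposal density $q$ and a constant $\epsilon>0$. Run Algorithm~\ref{alg:pf} with $\chi_k=Y_k^{l_{\min}}$ and $g_k=G_k^{(\theta)}$, and let $R_\theta$ be the law of its output $z=(V^i,\xi^i)_{i=1}^N$. For $\varphi\in\BL(\Theta\times\R^{nd})$ write $\varphi_\theta=\varphi(\theta,\cdot)$ and $z(\varphi_\theta)=\sum_iV^i\varphi_\theta(\xi^i_{1:n})$. The PMMH chain has states $x=(\theta,z)$ with $\overline\Pi(\theta)>0$ and $z(1)>0$. Theorem~6.1 of \cite{RJ} concerns the following estimator, which uses one correction per iteration.

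\begin{algo}[Estimator of $\Pi(\varphi)$]\label{alg:main}
\leavevmode
\begin{enumerate}
\item \textbf{Part 1:} Start from any state $x_0$. Given $x_{k-1}=(\theta,z)$, draw $\theta'\sim q(\theta,\cdot)$ and $z'\sim R_{\theta'}$. With probability
\[
1\wedge\frac{\overline\Pi(\theta')\,(z'(1)+\epsilon)\,q(\theta',\theta)}{\overline\Pi(\theta)\,(z(1)+\epsilon)\,q(\theta,\theta')}
\]
set $x_k=(\theta',z')$. Otherwise set $x_k=x_{k-1}$.
\item \textbf{Part 2:} Independently for each $k=1,\dots,S$, with $x_k=(\theta_k,z_k)$, draw $l_k$ from $(p_l)$, run the coupled PF at $(\theta_k,l_k)$, and set
\[
\Xi_k(\varphi)=\frac{z_k(\varphi_{\theta_k})+p_{l_k}^{-1}D_{l_k}^{(\theta_k)}(\varphi_{\theta_k})}{z_k(1)+\epsilon}.
\]
\item \textbf{Output:} $\widehat\Pi_S(\varphi)=\sum_{k=1}^S\Xi_k(\varphi)\big/\sum_{k=1}^S\Xi_k(1)$.
\end{enumerate}
\end{algo}

Part~1 is a Metropolis--Hastings algorithm whose proposal has density $q$ with respect to $d\theta\,R_\theta(dz)$. It therefore leaves invariant the probability measure
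\[
\widetilde\Pi(d\theta,dz)=K^{-1}\,\overline\Pi(\theta)\,(z(1)+\epsilon)\,d\theta\,R_\theta(dz),
\]
whose normalizing constant satisfies $\epsilon\le K\le c^n+\epsilon$.

\section{Consistency}\label{sec:cons}

We use two textbook facts about Markov kernels on a standard Borel space \cite[Chapters~5 and~9]{DMPS18}.
\begin{enumerate}[(a)]
\item A $\psi$-irreducible kernel has at most one invariant probability measure.
\item (Birkhoff's theorem.) If a kernel has exactly one invariant probability measure $\mu$, and $F\in L^1(\mu)$, then from $\mu$-almost every starting point the averages of $F$ along the chain converge almost surely to $\mu(F)$.
\end{enumerate}
As in \cite{RJ}, put $s_\varphi(\theta)=\sum_{l>l_{\min}}p_l^{-1}\,\E[D_l^{(\theta)}(\varphi_\theta)^2]$.

\begin{theorem}[Consistency]\label{thm:cons}
Let Assumption~\ref{ass:main} hold, let $\varphi\in\BL(\Theta\times\R^{nd})$, and suppose that the chain $(x_k)$ of Algorithm~\ref{alg:main} is $\psi$-irreducible. Suppose also that either
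\[
\text{\rm(i)}\ \ \beta>0,\qquad\text{or}\qquad
\text{\rm(ii)}\ \ \int\Big(\sqrt{s_1(\theta)}+\sqrt{s_\varphi(\theta)}\Big)\overline\Pi(\theta)\,d\theta<\infty .
\]
Then $\widehat\Pi_S(\varphi)\to\Pi(\varphi)$ almost surely as $S\to\infty$.
\end{theorem}

\begin{proof}
It suffices to show that, almost surely,
\begin{equation}\label{eq:lln}
\frac1S\sum_{k=1}^S\Xi_k(\varphi)\longrightarrow\frac1K\int\gamma_n^{(\theta)}(\varphi_\theta)\,\overline\Pi(\theta)\,d\theta .
\end{equation}
Indeed, the same then holds for the function $1$, with a positive limit, and the ratio of the two limits is $\Pi(\varphi)$.

\emph{The stationary mean.} Given $\theta_k=\theta$, the correction $p_{l_k}^{-1}D_{l_k}^{(\theta)}(\varphi_\theta)$ has first absolute moment $\sum_{l>l_{\min}}\E|D_l^{(\theta)}(\varphi_\theta)|$. This is integrable under the prior. In case (i) it is bounded, by Theorem~\ref{thm:var}. In case (ii) it is at most $\sqrt{s_\varphi(\theta)}$, by Cauchy--Schwarz. Lemma~\ref{lem:pf} with $h=\Phi$ shows that the bounded variable $z(\varphi_\theta)$ has mean $\gamma_n^{(\theta,l_{\min})}(\varphi_\theta)$ under $R_\theta$. If $x_k\sim\widetilde\Pi$, the factor $z(1)+\epsilon$ cancels, so $\Xi_k(\varphi)$ is integrable with mean
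\[
\frac1K\int\Big[\gamma_n^{(\theta,l_{\min})}(\varphi_\theta)+\sum_{l>l_{\min}}\big\{\gamma_n^{(\theta,l)}(\varphi_\theta)-\gamma_n^{(\theta,l-1)}(\varphi_\theta)\big\}\Big]\overline\Pi(\theta)\,d\theta .
\]
The sum telescopes, and $|\gamma_n^{(\theta,l)}(\varphi_\theta)-\gamma_n^{(\theta)}(\varphi_\theta)|\le C\sqrt{\rho_l}\to0$ by Lemma~\ref{lem:euler}. The mean is thus the right side of \eqref{eq:lln}.

\emph{Convergence.} Write $\Xi_k(\varphi)=F(x_k,U_k)$, where the $U_k$ are i.i.d.\ uniform variables, independent of the chain, that supply the randomness of Part~2. The Markov chain $(x_k,U_k)$ leaves $\widetilde\Pi\otimes\mathrm{Unif}$ invariant. It has no other invariant law, because the $x$-marginal must be $\widetilde\Pi$ by (a), and $U_k$ is drawn afresh at each step. By (b), \eqref{eq:lln} holds whenever the law of $x_0$ is absolutely continuous with respect to $\widetilde\Pi$.

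Now let $x_0$ be arbitrary. The probability of accepting a move from $x_0$ is positive. Otherwise the point mass at $x_0$ would be invariant, contradicting (a) since $\widetilde\Pi$ has no atoms. So the first acceptance time $T$ is almost surely finite. The state $x_T$ has a density with respect to $d\theta\,R_\theta(dz)$ on $\{\overline\Pi>0\}$, and hence with respect to $\widetilde\Pi$. By the strong Markov property, \eqref{eq:lln} holds for the chain restarted at $T$. The finitely many earlier terms do not affect the limit.
\end{proof}

\begin{rem}
Case (ii) is \cite[Theorem~6.1]{RJ}, without the restriction $\beta\le3$. Case (i) shows that any positive strong error rate gives consistency for every choice of $p_l>0$ and $N_l\ge1$.
\end{rem}

\end{document}
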